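# Sensor Selection with Feedback for Gaussian Event Detection: How Many Fixed Sensors Replace $p$ Polled Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion node tests between two known, nonsingular Gaussian distributions by reading $p$ out of $n$ correlated sensors. We ask what it gains by polling the sensors one at a time, with each choice based on the earlier readings. The answer depends sharply on the criterion. Polling increases the optimal Kullback-Leibler distance by a factor of at most $p$, and this factor is best possible. The optimal Chernoff distance can increase exponentially. We then determine how many fixed sensors guarantee, in every network, a prescribed fraction $1-\epsilon$ of the distance reached by $p$ polled ones. For fixed $\epsilon\in(0,1)$, the number is $\Theta(p^2)$ for the Kullback-Leibler distance and $(1+o(1))2^p$ for the Chernoff distance. Neither number depends on $n$. The exponential behavior occurs only when the hypotheses differ in both mean and covariance.

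**Keywords:** sensor selection, event detection, adaptivity gap, Chernoff distance, Kullback-Leibler distance

## I. Introduction

A sensor network saves energy by letting only a few sensors transmit. Bajović, Sinopoli and Xavier [1] proposed to choose these sensors by maximizing the Kullback-Leibler (KL) or the Chernoff (C) distance between two Gaussian hypotheses with arbitrary means and covariances. Their selection is made before any reading arrives. When the covariances differ, however, the readings already received affect how informative the remaining sensors are.

**Problem statement.** We keep the model and the criteria of [1], with known parameters, and let the fusion node poll $p$ sensors successively within one snapshot of the field. *How much can this feedback gain, and how many additional fixed sensors make up for its absence?*

For general distributions, no number of fixed sensors depending only on $p$ is enough. Suppose one sensor reports the uniformly random location of the only sensor that the event affects. Two polls then obtain everything, while $q$ fixed sensors obtain at most a fraction $q/(n-1)$ of the KL distance.

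**Contributions.** For Gaussian hypotheses we answer both questions, with bounds that hold for every $n$. In the table, $p\ge2$ and $c$ is the distance of the best $p$ fixed sensors.

| | KL distance | C distance |
|---|---|---|
| Largest distance with $p$ polled sensors | $pc$ (sharp factor) | $(p-1)c+\frac12(e^{2c}-1)$ (sharp within a factor 4) |
| Fixed sensors sufficient for a fraction $1-\epsilon$ | $p\lceil p\log(1/\epsilon)\rceil$ | $2^p+O(p^2\log(p/\epsilon))$ |
| Fixed sensors necessary in the worst case | $(1-\epsilon)p(p+1)/2$ | $2^p-1$ |

The two criteria, which perform similarly in the experiments of [1], thus separate under feedback. For the C distance, $2^p-1$ is an exact threshold. That many fixed sensors always reach the polled distance $P$ up to an additive $O(p\log(2+P))$. With one sensor fewer, the best fixed selection may reach only $O_p(\log P)$.

**Review of existing work.** Fixed selection is NP hard for both criteria, and neither criterion is submodular [1]. Later work gives algorithms for fixed selection with correlated observations [2] and for fixed linear projections [3].

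Adaptive testing goes back to Chernoff [4]. When every experiment uses a fresh, independent sample, adaptivity does not improve the fixed-length error exponents for two simple hypotheses [5]. It does help against composite alternatives, such as an unknown set of correlated sensors [6]. Our gain has a different source, since all readings come from the same sample.

Closer to our setting, [7] designs adaptive linear measurements of one sample from a Gaussian mixture by numerical optimization. Reference [8] bounds the advantage of sequential sensor placement for predicting a Gaussian field, in terms of the entropy of the unknown parameters. Constant adaptivity gaps are known for submodular objectives with independent outcomes [9], but both assumptions fail here. We know of no earlier bounds on the quantities in the table.

We use three familiar ideas: the geometric recursion from the analysis of greedy algorithms [10], Helly-type selection for integrals of log-concave functions [11], and masking by shared keys, as in secret sharing [12]. The versions that we need are proved below.

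**Paper organization.** Section II gives the model and the theorems. Section III proves the basic inequality. Section IV converts policies into fixed selections, and Section V shows that the resulting sizes are needed. Section VI concludes. The Appendix proves sharpness for equal budgets.

## II. Problem model and main results

### A. Problem model

A *network* is a vector $x\in\mathbb R^n$ of readings with
$$H_h:\quad x\sim\mathcal N(m_h,S_h),\qquad S_h\succ0,\quad h=0,1 .$$
A *$p$-step policy* $\tau$, where $p\le n$, reads distinct sensors $j_1,\dots,j_p$. Each $j_t$ is a Borel function of the earlier readings. With $f_h$ the density of the $p$ readings under $H_h$, let
$$D(\tau)=\int f_1\log\frac{f_1}{f_0},\qquad C_s(\tau)=-\log\int f_1^sf_0^{1-s},\qquad C(\tau)=\max_{s\in[0,1]}C_s(\tau).$$
Logarithms are natural. Randomizing the policy only averages these integrals, so it gives no improvement. We write $D(W)$, $C_s(W)$ and $C(W)$ for a fixed set $W$ of sensors.

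For two Gaussian distributions, with $S(s)=sS_0+(1-s)S_1$,
$$C_s=\frac{s(1-s)}2(m_1-m_0)^\top S(s)^{-1}(m_1-m_0)+\frac12\log\frac{\det S(s)}{(\det S_0)^s(\det S_1)^{1-s}}. \tag{1}$$

We use two standard facts throughout. Processing the data cannot increase $D$ or $C_s$. Also, given the past, a policy's next reading has the same Gaussian conditional law as if the indices chosen so far had been fixed in advance.

### B. Main results

Let $\mathrm{OPT}_{\rm KL}(q)=\max_{|W|\le q}D(W)$, and let $\mathrm{POLL}_{\rm KL}(p)$ be the supremum of $D(\tau)$ over $p$-step policies. For $\epsilon\in(0,1)$, let $q_{\rm KL}(p,\epsilon)$ be the least $q$ such that
$$\mathrm{OPT}_{\rm KL}(q)\ge(1-\epsilon)\,\mathrm{POLL}_{\rm KL}(p)\quad\text{in every network.}$$
Define $\mathrm{OPT}_{\rm C}$, $\mathrm{POLL}_{\rm C}$ and $q_{\rm C}$ in the same way, and put
$$\Gamma_p(c)=(p-1)c+\tfrac12(e^{2c}-1).$$

*Theorem 1 (equal budgets).* In every network,
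$$\mathrm{POLL}_{\rm KL}(p)\le p\,\mathrm{OPT}_{\rm KL}(p),\qquad \mathrm{POLL}_{\rm C}(p)\le\Gamma_p(\mathrm{OPT}_{\rm C}(p)).$$
Moreover, for each $p\ge2$:

1. The factor $p$ cannot be lowered.
2. For every $c>0$, some network has $\mathrm{OPT}_{\rm C}(p)\le c$ and $\mathrm{POLL}_{\rm C}(p)\ge\Gamma_p(c)/4$.
3. If $p$ is even, the ratio $\mathrm{POLL}_{\rm KL}(p)/\mathrm{OPT}_{\rm KL}(p)$ can exceed $p/(2\pi)$ with only $n=3p/2$ sensors.

*Theorem 2 (KL distance).* In every network and for every integer $N\ge1$,
$$\mathrm{OPT}_{\rm KL}(Np)\ge\big(1-(1-1/p)^N\big)\,\mathrm{POLL}_{\rm KL}(p). \tag{2}$$
Furthermore,
$$(1-\epsilon)\frac{p(p+1)}2\le q_{\rm KL}(p,\epsilon)\le p\lceil p\log(1/\epsilon)\rceil .$$

*Theorem 3 (C distance).* Let $p\ge2$.

1. In every network, with $P=\mathrm{POLL}_{\rm C}(p)$,
$$\mathrm{OPT}_{\rm C}(2^p-1)\ge P-(p-1)\big(5+\log(1+P)\big).$$
2. For every $K>0$, some network with $n=2^p-1$ has
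$$\mathrm{POLL}_{\rm C}(p)\ge\frac{K^2}{2\cdot4^p},\qquad \mathrm{OPT}_{\rm C}(2^p-2)\le2^p\big(1+\log(1+K)\big).$$
3. With an absolute implied constant,
$$2^p-1\le q_{\rm C}(p,\epsilon)\le2^p+O\big(p^2\log(p/\epsilon)\big).$$

*Theorem 4 (special cases).* If $S_0=S_1$, then $\mathrm{POLL}(p)=\mathrm{OPT}(p)$ for both criteria. If $m_0=m_1$, then (2) also holds for the C distance.

## III. The gain of polling over a fixed set

We bound the amount by which a policy exceeds an arbitrary fixed set $W$, in terms of what $p$ more fixed sensors can add to $W$. The bound does not depend on the size of $W$, so it can be iterated. We start from a standard property of Gaussian vectors.

*Lemma 5.* Let $g$ be a standard Gaussian vector. Observe $v_1^\top g,\dots,v_k^\top g$, where each $v_t$ is a function of the earlier observations. Let $\Pi_t$ be the orthogonal projector onto the span of $v_1,\dots,v_t$. Given the first $t$ observations, $g\sim\mathcal N(\Pi_tg,I-\Pi_t)$. Moreover, $\|\Pi_kg\|^2$ is stochastically dominated by $\chi^2_k$.

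*Proof.* Use induction on $t$. If $(I-\Pi_{t-1})v_t=0$, nothing changes. Otherwise, let $e$ be the unit vector in that direction. Given the past, the new observation is equivalent to $e^\top g$, which is $\mathcal N(0,1)$ and independent of $(I-\Pi_t)g$. Finally, $\|\Pi_tg\|^2=\|\Pi_{t-1}g\|^2+(e^\top g)^2$. ∎

Run a policy under $H_1$. Let $r_t$ be its $t$-th reading, centered and scaled by the conditional mean and standard deviation given the earlier readings. Then $r=(r_1,\dots,r_{p-1})$ is standard Gaussian, and it determines the whole index sequence $J=(j_1,\dots,j_p)$. We also write $J$ for the corresponding set.

*Lemma 6.* For every $p$-step policy $\tau$ and every fixed set $W$,
$$D(\tau)-D(W)\le\mathbb E\big[(1+\|r\|^2)\,(D(W\cup J)-D(W))\big]. \tag{3}$$
Here $D(W\cup J)$ is the fixed-set distance, evaluated at the random set $W\cup J$. For $s\in[0,1]$ and $\delta=\max_{|A|\le p}C_s(W\cup A)-C_s(W)$,
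$$C_s(\tau)-C_s(W)\le\Gamma_p(\delta). \tag{4}$$
If $m_0=m_1$, the right side of (4) can be replaced by $p\delta$.

*Proof.* Let $\tau^+$ read all of $W$ and then run $\tau$. The choices of $\tau$ still depend only on its own readings. By data processing, it suffices to bound the distances of $\tau^+$.

*Step 1: a common representation.* At step $t$, condition on $x_W$ and the earlier readings. If $j_t\notin W$, the two conditional laws of $x_{j_t}$ are Gaussian. Their means are affine in the conditioning values, and their variances depend only on the indices. Their KL distance, and likewise their $C_s$ distance, is therefore a nonnegative constant plus half the square of an affine function. If $j_t\in W$, the step contributes zero. Let $Z$ be the sum of the $p$ contributions.

For the KL distance, write $x=m_1+S_1^{1/2}g$ with $g$ standard Gaussian. The chain rule gives
$$D(\tau^+)-D(W)=\mathbb E Z. \tag{5}$$

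For $C_s$, factor both densities into the density of $x_W$ and the successive conditional densities. For each pair of factors, $f_1^sf_0^{1-s}$ is a Gaussian density times $e^{-c}$, where $c$ is the $C_s$ distance of the pair. The mean of this Gaussian is affine in the two means. Generate $x_W$ and the successive readings from these Gaussians, using a standard Gaussian vector $g\in\mathbb R^{|W|+p}$. Then
$$C_s(\tau^+)-C_s(W)=-\log\mathbb Ee^{-Z}. \tag{6}$$

In both constructions, the $t$-th reading is affine in $g$, with coefficients determined by $j_1,\dots,j_t$. Hence
$$Z=\kappa+\tfrac12\|b+Bg\|^2,$$
where the number $\kappa\ge0$, the vector $b$ and the matrix $B$ depend only on $J$. If $J$ is held fixed, (5) and (6) give the distances of $W\cup J$, with the same $\kappa,b,B$.

*Step 2: conditioning on the policy's readings.* Let $\mathcal F$ be generated by the first $p-1$ readings of $\tau$. These determine $J$. Apply Lemma 5 to them, and write $\Pi=\Pi_{p-1}$ and $R=\|\Pi g\|$. If $a^\top$ is the $t$-th row of $B$, the Cauchy-Schwarz inequality gives
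$$\mathbb E[(b_t+a^\top g)^2\mid\mathcal F]=(b_t+a^\top\Pi g)^2+\|(I-\Pi)a\|^2\le(b_t^2+\|a\|^2)(1+R^2).$$
With $\alpha=\operatorname{tr}BB^\top$ and $\beta=\|b\|^2$, we obtain
$$\mathbb E[Z\mid\mathcal F]\le\tfrac12(2\kappa+\alpha+\beta)(1+R^2). \tag{7}$$
In the KL construction, $R=\|r\|$ and $\frac12(2\kappa+\alpha+\beta)=D(W\cup J)-D(W)$. This proves (3).

*Step 3: the C distance.* For fixed $J$, evaluating the Gaussian integral in (6) gives
$$2\kappa+\log\det(I+BB^\top)+b^\top(I+BB^\top)^{-1}b\le2\delta. \tag{8}$$
The determinant is at least $1+\alpha$, and the last term is at least $\beta/(1+\alpha)$. Therefore
$$e^{2\delta}\ge e^{2\kappa}(1+\alpha)e^{\beta/(1+\alpha)}\ge1+2\kappa+\alpha+\beta .$$
Put $\eta=e^{2\delta}-1$. Conditional Jensen's inequality, (7) and Lemma 5 yield
$$\mathbb Ee^{-Z}\ge\mathbb Ee^{-\eta(1+R^2)/2}\ge e^{-\eta/2}(1+\eta)^{-(p-1)/2}=e^{-\Gamma_p(\delta)}.$$
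This proves (4).

*Step 4: equal means.* In this case $b=0$. Given $\mathcal F$, the vector $g'=(I-\Pi)g$ is symmetric. Averaging over its sign and using $\cosh\ge1$, we get
$$\mathbb E[e^{-Z}\mid\mathcal F]\ge e^{-\kappa-\|B\Pi g\|^2/2}\det\big(I+B(I-\Pi)B^\top\big)^{-1/2}\ge e^{-\delta-\eta R^2/2}.$$
The last inequality uses (8) and $\|B\Pi g\|^2\le\alpha R^2\le\eta R^2$. Taking expectations gives $\mathbb Ee^{-Z}\ge e^{-p\delta}$. ∎

Since $\mathbb E(1+\|r\|^2)=p$, the choice $W=\emptyset$ proves the upper bounds of Theorem 1.

*Proof of Theorem 4.* If $S_0=S_1$, the regression coefficients agree under the two hypotheses, so $B=0$. For $W=\emptyset$, the variable $Z$ then equals the distance of the fixed set $J$. Equations (5) and (6) give the first claim.

If $m_0=m_1$, fix $\tau$ and $s$, and start from $W=\emptyset$. By Lemma 6, adding the best $p$ sensors reduces a positive deficit $C_s(\tau)-C_s(W)$ by at least a fraction $1/p$. Repeat $N$ times and take the supremum over $\tau$ and $s$. ∎

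## IV. From a policy to a fixed selection

### A. Kullback-Leibler based selection

The weight in (3), divided by $p$, is a probability density with respect to the law of $r$. This leads to a conversion that requires no optimization.

> **Algorithm 1: Fixed selection from a policy $\tau$**
>
> Set $W_0=\emptyset$. For $k=1,\dots,N$:
> 1. Independently draw $r\in\mathbb R^{p-1}$ from the standard Gaussian density multiplied by $(1+\|r\|^2)/p$.
> 2. Simulate $\tau$ under $H_1$ with standardized readings $r$, obtaining the indices $J$.
> 3. Set $W_k=W_{k-1}\cup J$.

By (3),
$$\mathbb E[D(W_k)\mid W_{k-1}]-D(W_{k-1})\ge\frac{D(\tau)-D(W_{k-1})}{p}.$$
Hence $\mathbb ED(W_N)\ge(1-(1-1/p)^N)D(\tau)$. Since $|W_N|\le Np$, this proves (2). Taking $N=\lceil p\log(1/\epsilon)\rceil$ gives the upper bound on $q_{\rm KL}$.

### B. Chernoff based selection

Inequality (4) guarantees only logarithmic progress when the deficit is large, so another argument is needed. After its first reading, a policy can continue in arbitrarily many ways. We show that two continuations are almost as good as all of them.

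*Lemma 7.* Let $F_1,\dots,F_k$ be nonnegative polynomials on $\mathbb R$ of degree at most two. Let $u\sim\mathcal N(0,1)$ and $\Lambda=-\log\mathbb Ee^{-\max_iF_i(u)}$. There are indices $i,j$, possibly equal, such that
$$-\log\mathbb Ee^{-\max\{F_i(u),F_j(u)\}}\ge\Lambda-3-\log(1+2\Lambda).$$

*Proof.* Write
$$G_i(u)=\tfrac12u^2+F_i(u)=\tfrac12\lambda_i^2(u-c_i)^2+d_i,\qquad\lambda_i\ge1,\quad d_i\ge0.$$
Number the functions so that $\lambda=\lambda_1$ is the largest $\lambda_i$. Let $G=\max_iG_i$ attain its minimum $\gamma$ at $u^\star$, and put $\rho=\sqrt{1+2\gamma}$. Strong convexity gives $G(u^\star+v)\ge\gamma+v^2/2$, so $\gamma\le\Lambda$.

For every $i$ we have $\lambda_i|u^\star-c_i|\le\sqrt{2\gamma}$. Thus, for $|v|\le1/(\lambda\rho)$,
$$G(u^\star+v)\le\gamma+\sqrt{2\gamma}\,\lambda|v|+\tfrac12\lambda^2v^2\le\gamma+\sqrt{1-\rho^{-2}}+\tfrac12\rho^{-2}\le\gamma+1 .$$
It follows that
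$$\int e^{-G}\ge\frac{2e^{-\gamma-1}}{\lambda\rho}. \tag{9}$$
Call $i$ active if $G_i(u^\star)=\gamma$. There are two cases.

*Case 1: every active $i$ has $|G_i'(u^\star)|>\lambda/\rho$.* Because $u^\star$ minimizes $G$, two active functions have slopes of opposite signs. Their maximum at $u^\star+v$ is at least $\gamma+\lambda|v|/\rho$. For this pair,
$$\int e^{-\max\{G_i,G_j\}}\le2\rho e^{-\gamma}/\lambda .$$

*Case 2: some active $i$ has $|G_i'(u^\star)|\le\lambda/\rho$.* Take $j=1$ and write $w=\lambda|v|$. For $w\le2\rho$, use $G_i(u^\star+v)\ge\gamma-w/\rho$. For $w\ge2\rho$, use
$$G_1(u^\star+v)\ge\tfrac12(w-\rho)^2\ge\gamma+(w-2\rho).$$
These bounds give
$$\int e^{-\max\{G_i,G_1\}}\le\frac{2e^{-\gamma}}\lambda\big(\rho(e^2-1)+1\big)\le\frac{2e^2\rho\,e^{-\gamma}}{\lambda}.$$

By (9), in either case the integral for the pair is at most $e^3\rho^2\int e^{-G}$. Since $\rho^2\le1+2\Lambda$, the lemma follows. ∎

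*Lemma 8.* Fix $s\in[0,1]$ and $T\ge0$, and put $L=5+\log(1+T)$. For every network and every $p$-step policy $\tau$, there is a set $W$ with $|W|\le2^p-1$ and
$$C_s(W)\ge\min\{C_s(\tau),T\}-(p-1)L .$$

*Proof.* For $p=1$, take $W=\{j_1\}$. Suppose the claim holds for $p-1$.

Let $c=C_s(\{j_1\})$. Standardize the first reading with respect to the Gaussian density proportional to its $f_1^sf_0^{1-s}$, and call the result $u$. Given $u$, the other sensors form a network whose means are affine in $u$ and whose covariances are constant. The rest of $\tau$ is a $(p-1)$-step policy for this network. Let $P(u)$ be its $C_s$ distance. Then
$$C_s(\tau)=c+P',\qquad P'=-\log\mathbb Ee^{-P(u)},\qquad u\sim\mathcal N(0,1).$$

For a set $A\not\ni j_1$, let $F_A(u)$ be its $C_s$ distance in the conditional network. By (1), $F_A$ is a nonnegative polynomial of degree at most two. Consider the finitely many such sets with $|A|\le2^{p-1}-1$. The induction hypothesis gives, for every $u$,
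$$\max_AF_A(u)\ge\min\{P(u),T\}-(p-2)L .$$
Since $e^{-\min\{P(u),T\}}\le e^{-P(u)}+e^{-T}$, we get
$$\Lambda:=-\log\mathbb Ee^{-\max_AF_A(u)}\ \ge\ \Lambda_0:=\min\{P',T\}-(p-2)L-\log2 .$$

Take the two sets $A,A'$ given by Lemma 7, and put $W=\{j_1\}\cup A\cup A'$. Then $|W|\le2^p-1$. Data processing gives $F_{A\cup A'}\ge\max\{F_A,F_{A'}\}$, so
$$C_s(W)-c\ge\Lambda-\log(1+\Lambda)-3-\log2 .$$
The function $t-\log(1+t)$ increases on $[0,\infty)$. Also, $\Lambda_0\le T$ and $3+2\log2<5$. If $\Lambda_0\ge0$, we conclude that
$$C_s(W)-c\ge\min\{P',T\}-(p-1)L .$$
If $\Lambda_0<0$, this holds because its right side is negative. Finally, $c+\min\{P',T\}\ge\min\{C_s(\tau),T\}$. ∎

Taking $T=\mathrm{POLL}_{\rm C}(p)$ and the supremum over $\tau$ and $s$ proves part 1 of Theorem 3.

*Proof of the upper bound in part 3 of Theorem 3.* Fix $\tau$ and $s$, and let $P=C_s(\tau)$. Lemma 8 gives a set $W$ of at most $2^p-1$ sensors whose deficit $\Delta=P-C_s(W)$ satisfies
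$$\Delta\le\min\{P,\ p(5+\log(1+P))\}.$$
If $\Delta\le\epsilon P$, we are done. Otherwise, $\log(1+P)\le\sqrt P$ implies $P\le(6p/\epsilon)^2$, and hence $\Delta=O(p\log(p/\epsilon))$.

Now repeatedly add to $W$ the best $p$ sensors. For $\delta\le1/2$ we have $\Gamma_p(\delta)\le2p\delta$. By (4), each addition therefore gains at least $\min\{1/2,\Delta/(2p)\}$, where $\Delta$ is the current deficit.

After $O(p\log(p/\epsilon))$ additions, the deficit is at most $\min\{p,P\}$. After $\lceil2p\log(1/\epsilon)\rceil$ more, it is at most $\epsilon P$. We have added $O(p^2\log(p/\epsilon))$ sensors, uniformly in $\tau$ and $s$. ∎

## V. Networks that need many fixed sensors

In this section and the Appendix, $h\in\{0,1\}$ is the index of the true hypothesis. All variables $\xi$ are independent standard Gaussian noises.

### A. Kullback-Leibler distance: a tree network

Fix $\nu\in(0,1)$. For $t=1,\dots,p$, choose a finite set $\Theta_t$ of unit vectors in $\mathbb R^t$ such that
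$$\max_{\theta\in\Theta_t}\theta^\top w\ge(1-\nu)\|w\|\quad\text{for all }w\in\mathbb R^t. \tag{10}$$
Place a sensor at each sequence $v=(\theta_1,\dots,\theta_t)\in\Theta_1\times\dots\times\Theta_t$, for $1\le t\le p$. With $v|k$ denoting the prefix of length $k$, its reading is
$$x_v=\xi_v+h\,\theta_t^\top(1,\xi_{v|1},\dots,\xi_{v|t-1}).$$
The linear part of the map $\xi\mapsto x$ is unit triangular, so $S_1\succ0$. Also, $S_0=I$.

**Polling.** The policy descends the tree. It recovers the noises along its path by the formula valid under $H_1$. It then chooses $\theta_t$ to satisfy (10) for $w=(1,\xi_{v|1},\dots,\xi_{v|t-1})$. Under $H_1$ we have $\mathbb E\|w\|^2=t$, so the chain rule gives
$$D(\tau)\ge(1-\nu)^2\sum_{t=1}^p\frac t2=(1-\nu)^2\frac{p(p+1)}4 .$$

**Fixed sets.** Order a set $W$ by depth and apply the chain rule. The term for $v$ compares $\mathcal N(0,1)$ with the law of $x_v$ under $H_1$, given the preceding readings. Those readings are functions of the noises other than $\xi_v$. By convexity of the KL distance, conditioning on all these noises can only increase the expected term. It then equals $\|\theta_t\|^2/2=1/2$.

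Thus $\mathrm{OPT}_{\rm KL}(q)\le q/2$. Letting $\nu\to0$ gives the lower bound on $q_{\rm KL}$ and completes the proof of Theorem 2. ∎

### B. Chernoff distance: a shift network

Let $d=2^{p-1}$. Let $y_1,\dots,y_{d-1}$ be independent standard Gaussians, and fix the constants $y_0=0$ and $y_d=1$. The $n=2^p-1$ sensors read
$$y_1,\dots,y_{d-1}\qquad\text{and}\qquad z_i=Ky_{i-h}+\xi_i,\quad i=1,\dots,d.$$
So $z$ is a noisy, amplified copy of $y$, and the event shifts the copy by one position.

**Polling.** The policy bisects $\{0,\dots,d\}$. It reads $y$ at the midpoint and keeps the half over which $y$ increases more. After $p-1$ readings it knows two adjacent values with $y_i-y_{i-1}\ge1/d$. It then reads $z_i$. The two conditional laws of $z_i$ have unit variance and means at least $K/d$ apart. Hence
$$C_{1/2}(\tau)\ge\frac{K^2}{8d^2}=\frac{K^2}{2\cdot4^p}.$$

**Fixed sets.** Let $W$ omit at least one sensor. We bound the two terms of (1) for $W$.

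The second term is the $C_s$ distance between the centered distributions, so it is at most its value for the whole network. There, $\det S_h=1$ and $S_h\preceq(1+K)^2I$. The term is therefore at most $n\log(1+K)$.

Completing the square shows that the first term equals
$$\tfrac12\min_v\,[\,sQ_1(v)+(1-s)Q_0(v)\,],$$
where $Q_h(v)$ is the squared Mahalanobis distance of $v$ from the mean of $x_W$ under $H_h$. If a value of $(y_1,\dots,y_{d-1},\xi)$ produces $x_W=v$ under $H_h$, then $Q_h(v)$ is at most its squared norm. We exhibit one $v$ that both hypotheses produce with $\xi=0$:

- If $z_i\notin W$, take $y_j=\mathbf 1\{j\ge i\}$ under both hypotheses. Only $z_i$ differs.
- If $y_i\notin W$, take $y_j=\mathbf 1\{j>i\}$ under $H_0$ and $y_j=\mathbf 1\{j\ge i\}$ under $H_1$. Then $z_j=K\mathbf 1\{j>i\}$ under both, and only $y_i$ differs.

The first term is thus at most $(d-1)/2$, and $C(W)\le2^p(1+\log(1+K))$. This proves part 2 of Theorem 3. Letting $K\to\infty$ gives the lower bound in part 3. ∎

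**Probability of error.** With equal priors, the Bayes error satisfies $\frac14e^{-2C}\le P_{\rm e}\le\frac12e^{-C}$, by the standard Bhattacharyya and Chernoff bounds (see [13]). In the shift network, the error of $p$ polled sensors therefore decays exponentially in $K^2$. The error of any $2^p-2$ fixed sensors decays at most polynomially in $K$.

**White noise.** Replacing $z_i$ by $z_i-Ky_i$ gives $S_0=I$. The polling bound is unchanged, and so is the bound for every set that omits some $z_i$. Thus $2^{p-1}$ fixed sensors can be necessary even when the readings under $H_0$ are white noise.

## VI. Conclusions

For two known Gaussian hypotheses, a number of fixed sensors that depends only on $p$ and $\epsilon$ recovers a fraction $1-\epsilon$ of the distance reached by $p$ polled sensors. For fixed $\epsilon$, the worst-case number is quadratic in $p$ for the KL distance and asymptotic to $2^p$ for the C distance. The exponential cost requires both the means and the covariances to differ.

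We do not know whether the factor $\log(1/\epsilon)$ in Theorem 2 can be removed. Our tree network is very large, and we do not know whether the quadratic lower bound holds with $n$ polynomial in $p$. We have not treated the uncertain means of [1].

## Appendix: Sharpness for equal budgets

### A. A masking construction

For an affine function $\ell$ on $\mathbb R^{p-1}$, let $\mathcal E_\ell$ be the experiment that observes $(y,\ \xi+h\ell(y))$, where $y\sim\mathcal N(0,I_{p-1})$.

*Lemma 9.* Let $p\ge2$, and let $\ell_1,\dots,\ell_k$ be affine functions. There are networks, indexed by $M>0$, with the following properties.

1. For every Borel rule $j(\cdot)$, some $p$-step policy is equivalent to observing $(y,\ \xi+h\ell_{j(y)}(y))$.
2. As $M\to\infty$, $\mathrm{OPT}_{\rm KL}(p)\to\max_jD(\mathcal E_{\ell_j})$ and $\mathrm{OPT}_{\rm C}(p)\to\max_jC(\mathcal E_{\ell_j})$.

*Proof.* Choose linear forms $\varphi_1,\dots,\varphi_k$ so that any $p-1$ of the forms $y_1,\dots,y_{p-1},\varphi_1,\dots,\varphi_k$ are linearly independent. The sensors read $y_1,\dots,y_{p-1}$ and
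$$z_j=M^j\varphi_j(y)+\xi_j+h\ell_j(y),\qquad j=1,\dots,k.$$
Both covariance matrices are positive definite. Reading $y$ and then $z_{j(y)}$ gives property 1.

Any $p$ sensors include some $z_j$. Take the least such $j$, and divide every other selected $z_i$ by $M^i$. An invertible linear map of the $p-1$ readings other than $z_j$ then gives $\hat y=y+O(M^{-j-1})$. Here $O(\cdot)$ denotes an affine function of $(y,\xi)$ with coefficients of that order. Consequently,
$$z_j-M^j\varphi_j(\hat y)=\xi_j+h\ell_j(y)+O(M^{-1}).$$
We have transformed the $p$ readings by an invertible map that does not depend on $h$. The resulting means and covariances converge to those of $\mathcal E_{\ell_j}$. Both distances are continuous in the parameters of nonsingular Gaussians. There are finitely many selections and every $j$ occurs, so property 2 follows. ∎

### B. Proof of parts 1 and 2 of Theorem 1

For part 1, apply Lemma 9 to $\ell_\theta(y)=\theta^\top(1,y)$, with $\theta\in\Theta_p$ as in (10). Each $D(\mathcal E_{\ell_\theta})$ equals $1/2$. The policy that aligns $\theta$ with $(1,y)$ has distance at least $(1-\nu)^2p/2$. Let $M\to\infty$ and then $\nu\to0$.

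For part 2, fix $u\in[0,2c]$, and put $a=\sqrt{e^u-1}$ and $b=\sqrt{e^u(2c-u)}$. Use the functions $\ell_\theta(y)=2(b+a\theta^\top y)$, with $\theta\in\Theta_{p-1}$. The quantity
$$C_s(\mathcal E_\ell)=-\log\mathbb Ee^{-s(1-s)\ell(y)^2/2}$$
is largest at $s=1/2$. Hence
$$C(\mathcal E_{\ell_\theta})=\tfrac12\log(1+a^2)+\frac{b^2}{2(1+a^2)}=c .$$
Aligning $\theta$ with $y$ gives $(b+a\theta^\top y)^2\ge b^2+(1-\nu)^2a^2\|y\|^2$. The policy's distance is therefore at least
$$\frac{b^2}2+\frac{p-1}2\log\big(1+(1-\nu)^2a^2\big)\ \xrightarrow[\nu\to0]{}\ \frac{e^u(2c-u)+(p-1)u}2 .$$

The choice $u=2c$ gives $(p-1)c$. If $c\le1/2$, this is at least $\Gamma_p(c)/e$. If $c>1/2$, the choice $u=2c-1$ gives at least $e^{2c-1}/2$, and the better of the two choices gives at least $\Gamma_p(c)/(1+e)$. Since $1+e<4$, we may run the construction with a slightly smaller $c$, a small $\nu$ and a large $M$. ∎

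### C. Proof of part 3 of Theorem 1

Let $p=2k$. Let $g=(y,w)$ be standard Gaussian in $\mathbb R^k\times\mathbb R^{k-1}$, and set $w_0=w_k=0$. The $3k$ sensors read $y_1,\dots,y_k$ and
$$z_{t,\sigma}=M\varphi_{t,\sigma}(g)+\xi_{t,\sigma}+h\sigma y_t,\qquad1\le t\le k,\quad\sigma=\pm1 .$$
Each linear form $\varphi_{t,\sigma}$ is a small perturbation of $w_t-w_{t-1}$. We choose the perturbations so that any $p-1$ of the $3k$ forms $y_t,\varphi_{t,\sigma}$ are linearly independent.

The forms of any $p$ sensors satisfy exactly one linear relation, up to scale, and it involves all of them. This relation gives a combination of the readings equal to
$$\sum c_{t,\sigma}(\xi_{t,\sigma}+h\sigma y_t),\qquad\|c\|=1,$$
where $c$ does not depend on $M$ and vanishes on unselected sensors. Any $p-1$ of the readings give $g+O(M^{-1})$. As in Lemma 9, the KL distance of the selection tends to
$$\tfrac12\sum_t(c_{t,+1}-c_{t,-1})^2\le1\qquad(M\to\infty).$$

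The policy reads $y$ and then $z_{t,\operatorname{sign}y_t}$ for each $t$. Let $c_t$ be the coefficients of these sensors in the combination above. As the perturbations vanish, $c_t\to1/\sqrt k$, up to a common sign. Keeping only $y$ and this combination gives, for every $M$,
$$D(\tau)\ge\tfrac12\mathbb E\Big(\sum_tc_t|y_t|\Big)^2\ \longrightarrow\ \frac1{2k}\mathbb E\Big(\sum_t|y_t|\Big)^2>\frac k\pi=\frac p{2\pi}.$$
Fix small enough perturbations and then take $M$ large. ∎
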